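\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\av}[1]{\llbracket #1\rrbracket}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{The price of a hidden regime in generic linear quadratic control with small noise and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discounted linear quadratic control problem in which the state is observed, the modulating Markov chain is \emph{hidden}, and the additive noise has a small intensity $\e$ common to all regimes. We assume positive switching rates, positive definite weights, solvability of the algebraic Riccati equations, and coefficients in general position, which requires distinct input matrices and some affine terms. First, we analyze a scalar differential equation that balances the cost of probing against the cost of detecting a switch late. Then, in any dimension and for any number of regimes, we find the \emph{exact leading term}, as $\e\to0$, of the extra cost caused by hiding the chain, and we construct controls attaining it. For a scalar state this term is an explicit multiple of $\e^{3/2}$ if the noiseless optimal path can reach a point at which a switch leaves no trace in the drift, and of $\e^2\log(1/\e)$ otherwise. In the first case, with two regimes, the extra cost of the certainty equivalent control does not even tend to zero. The results are applied to production planning with unobserved demand and yield.
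\end{abstract}

\section{Introduction}

Linear quadratic (LQ for short) control with regime switching is well understood when the regime is observed. The optimal control is an affine feedback determined by coupled algebraic Riccati equations (AREs for short); see Ji and Chizeck \cite{JC} and Costa et al.\ \cite{CFT}. Recently, Ding et al.\ \cite{DLLZ} obtained such a feedback for a production planning problem from an infinite horizon stochastic maximum principle. They asked what happens when the state is observed but the chain is not, and they proposed general LQ problems as a second direction. We take up the two questions together for small noise.

With a hidden chain, the control both steers the state and determines how much the state reveals about the regime. This is the \emph{dual control} problem of Feldbaum \cite{Fel}. The filter of Wonham \cite{Won} turns it into a fully observed problem, but the control then enters the diffusion coefficient of the filter and the LQ structure is lost. Lv et al.\ \cite{LXX} proved a maximum principle with an unobserved chain. Caines and Zhang \cite{CZ}, Dufour and Elliott \cite{DE}, and Bercu et al.\ \cite{BDY} gave conditions under which feedbacks based on the filter are stabilizing. Guo \cite{Guo} recently showed, under the standing assumptions of that paper, that stabilizability with a hidden chain is characterized by the usual AREs. These results do not determine the optimal cost.

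Sharp results exist for neighboring problems. Without control, the filtering error of a chain that switches slowly relative to the flow of information obeys a logarithmic law; see \cite{Won} and Khasminskii and Zeitouni \cite{KZ}. For a constant unknown parameter, optimal regret rates and, in some models, sharp constants are known \cite{SF,Liu,IE}. Closest in spirit are Keller and Rady \cite{KR}, who studied a monopolist facing a hidden two-state demand and one uninformative action, and Dalang and Shiryaev \cite{DS}, who solved a quickest detection problem with costly observations. In these two models the belief is the only state variable. In ours, the physical state carries the optimal feedback \emph{across} uninformative actions, and this produces a different law.

Production planning shows that the phenomenon is not exceptional. In the models of Thompson and Sethi \cite{TS} and Fleming et al.\ \cite{FSS}, the production rate is adjusted to the inventory. If both demand and yield depend on the regime, there is a production rate at which two regimes give the same net inflow, and the optimal policy may pass through it repeatedly.

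Under Assumptions (H1)--(H3) below (positive rates and weights, solvable AREs, and general position), we obtain three results.

(i) In any dimension and for any number of regimes, the difference between the optimal costs with hidden and with observed chain is asymptotically equivalent, as the noise intensity $\e$ tends to zero, to the discounted integral of a local rate along the noiseless optimal path. The rate is computed from a \emph{scalar} first order equation. The lower bound holds for all admissible controls, and the upper bound is attained by a sampled feedback that probes deliberately.

(ii) For a scalar state there is a \emph{dichotomy}: the difference is asymptotic to an explicit positive multiple of either $\e^2|\log\e|$ or $\e^{3/2}$. In the second case, with two regimes, the loss of the certainty equivalent control stays bounded away from zero.

(iii) For production planning with distinct yields, we decide between the two cases in terms of the turnpike inventory levels and work out an example.

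To our knowledge, neither the asymptotic formula nor the exponent $3/2$ was known for this problem.

Section \ref{s2} sets up the problem. Section \ref{s3} develops the filtering estimates, the local probing problem, and an approximate solution of the Bellman equation. Section \ref{s4} proves the main results, Section \ref{s5} treats production planning, and Section \ref{s6} lists what remains open.

\section{Problem formulation}\label{s2}

Let $W$ be an $n$-dimensional Brownian motion. Let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,m\}$, $m\ge2$, with generator $Q=(q_{ij})$ and initial law $\pi_0$. Their augmented filtration is $\mathbb F$. We write $|z|_R^2=z^\top Rz$, $\jb x=(1+|x|^2)^{1/2}$, and $\|\cdot\|$ for the operator norm. Throughout, $0<\e<e^{-1}$ and
\[
\rho_\e=\e^2|\log\e|,\qquad \av{Y}_T=\E\int_0^Te^{-rt}Y_t\,dt,
\]
where $r>0$ is the discount factor. Positive constants $C,c$ depend only on the data of the problem, never on $\e$, $T$, or the control. Any further dependence is shown by subscripts.

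The state $X\in\R^n$ and the control $u\in\R^k$ satisfy
\begin{equation}\label{state}
dX_t=b_{\alpha_t}(X_t,u_t)\,dt+\e\,dW_t,\quad X_0=x_0,\qquad b_i(x,u)=A_ix+B_iu-\theta_i,
\end{equation}
and the cost is
\[
J_\e(u)=\av{\,|X-c_\alpha|_{N_\alpha}^2+|u-h_\alpha|_{R_\alpha}^2\,}_\infty .
\]
Let $\mathcal U$ be the set of $\mathbb F$-progressive controls with $\E\int_0^T|u_t|^2dt<\infty$ for all $T$. The set $\mathcal U_{ad}$ of \emph{admissible} controls consists of those $u\in\mathcal U$ that are progressive for the augmented filtration $\mathbb F^X$ of their own state. Put
\[
v_\e=\inf_{u\in\mathcal U}J_\e(u),\qquad V_\e=\inf_{u\in\mathcal U_{ad}}J_\e(u).
\]
Our aim is to determine $V_\e-v_\e$, the \emph{price of the hidden regime}.

(H1) We have $N_i>0$, $R_i>0$, and $q_{ij}>0$ for $i\ne j$. The AREs
\begin{equation}\label{are}
A_i^\top P_i+P_iA_i-rP_i-P_iB_iR_i^{-1}B_i^\top P_i+N_i+\sum_jq_{ij}P_j=0
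\end{equation}
have a solution with all $P_i>0$.

Set $\bar A_i=A_i-B_iR_i^{-1}B_i^\top P_i$. By Lemma \ref{lem:regret} below, the system
\begin{equation}\label{psi}
r\psi_i-\bar A_i^\top\psi_i-\sum_jq_{ij}\psi_j=P_i(B_ih_i-\theta_i)-N_ic_i
\end{equation}
has a unique solution. The optimal feedback with observed chain and its drift are
\[
\kappa_i(x)=h_i-R_i^{-1}B_i^\top(P_ix+\psi_i),\qquad F_i(x)=b_i(x,\kappa_i(x)).
\]
The \emph{noiseless optimal path} and its occupation measures are defined by
\[
d\bar X_t=F_{\alpha_t}(\bar X_t)\,dt,\quad\bar X_0=x_0,\qquad
\nu_i(\cdot)=\av{1_{\{\alpha=i,\ \bar X\in\,\cdot\,\}}}_\infty,\quad \nu=\sum_i\nu_i.
\]
For $i\ne j$ let
\[
d_{ij}(x)=(b_j-b_i)(x,\kappa_i(x)),\qquad D_{ij}=B_j-B_i,\qquad
L_{ij}(x)=|\kappa_i(x)-\kappa_j(x)|_{R_j}^2 .
\]
If the controller keeps using $\kappa_i$ after a switch to $j$, then $d_{ij}$ is the signal of the switch and $L_{ij}$ is the rate of loss. Adding a probe $\eta$ to the control changes the signal to $d_{ij}+D_{ij}\eta$.

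(H2) For $i\ne j$, we have $D_{ij}\ne0$, and the affine map $d_{ij}:\R^n\to\R^n$ is invertible. Its zero $x_{ij}$ is called a \emph{blind point}.

(H3) The $m(m-1)$ blind points and $x_0$ are pairwise distinct, $F_l(x_{ij})\ne0$ for all $l$ and $i\ne j$, and $\kappa_1(x_0),\dots,\kappa_m(x_0)$ are not all equal.

\begin{remark}
Assumptions (H2)--(H3) are generic. Take $(A,B,\theta,R,h,P,\psi,x_0)$ as free parameters. They determine $N$ and $c$ through \eqref{are}--\eqref{psi}, and (H1) is an open condition on them. Each requirement in (H2)--(H3) is the nonvanishing of a rational function of these parameters, and none of these functions is identically zero. Indeed, vary $A_j$ to make $d_{ij}$ invertible, $h_j$ to move $x_{ji}$ and $\kappa_j$ without moving $x_{ij}$ and $\kappa_i$, one $\theta_l$ to separate the blind points of different unordered pairs, and all $\theta_l$ by a common vector to change $F_l(x_{ij})$.
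\end{remark}

Note that $L_{ij}(x_{ij})>0$, since otherwise $d_{ji}(x_{ij})=-d_{ij}(x_{ij})=0$ and $x_{ji}=x_{ij}$. Hence
\begin{equation}\label{coercive}
|d_{ij}(x)|^2+L_{ij}(x)\ge c\jb x^2 .
\end{equation}
Fix $\gamma_0\in(0,1)$ so small that the closed balls of radius $2\gamma_0$ about the blind points are disjoint and avoid $x_0$, and that $L_{ij}>0$ and $F_l(x_{ij})\cdot F_l>0$, $l\in\mathcal M$, on the ball about $x_{ij}$. Let $\cO_\gamma$ be the union of the closed balls of radius $\gamma$ about the blind points.

\section{Filtering and probing with a hidden Markov chain}\label{s3}

Assumptions (H1)--(H3) are in force in this section.

\subsection{The regret and the filter}

For $u\in\mathcal U$ put $\cR_T=\av{|u-\kappa_\alpha(X)|_{R_\alpha}^2}_T$ and $\xi=X-\bar X$. The first lemma is the usual completion of squares.

\begin{lemma}\label{lem:regret}
Equation \eqref{psi} has a unique solution. For $u\in\mathcal U$ we have $J_\e(u)=v_\e+\cR_\infty$, and for $T<\infty$,
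\begin{equation}\label{moments}
\av{\jb X^2+\jb{\bar X}^2+|u|^2}_T\le C(1+\cR_T),\qquad
e^{-rT}\E|\xi_T|^2+\av{|\xi|^2}_T\le C(\cR_T+\e^2).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{are},
\begin{equation}\label{lyap}
\bar A_i^\top P_i+P_i\bar A_i-rP_i+\sum_jq_{ij}P_j\le-N_i.
\end{equation}
Thus $e^{-rt}\E|y_t|^2$ is bounded whenever $\dot y=\bar A_\alpha y$. If $\psi$ solves the homogeneous version of \eqref{psi}, then $e^{-rt}\E[\psi_{\alpha_t}\cdot y_t]$ is constant and tends to zero for all initial data. So $\psi=0$, which proves unique solvability.

Let $v(x,i)=x^\top P_ix+2\psi_i\cdot x+a_i$. Since $r-Q$ is invertible, the constants $a_i$ can be chosen, bounded in $\e$, so that It\^o's formula gives
\[
\av{|X-c_\alpha|_{N_\alpha}^2+|u-h_\alpha|_{R_\alpha}^2}_T+e^{-rT}\E v(X_T,\alpha_T)=\E v(x_0,\alpha_0)+\cR_T .
\]
As $v$ is bounded below, this yields the first estimate; for $\bar X$, take $\e=0$. In particular $J_\e(u)<\infty$ if $\cR_\infty<\infty$. If $J_\e(u)<\infty$, the terminal term vanishes along a sequence $T\to\infty$. Hence $J_\e(u)=\E v(x_0,\alpha_0)+\cR_\infty$ in all cases, and the feedback $\kappa$ makes $\cR_\infty$ zero. Finally,
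\[
d\xi=[\bar A_\alpha\xi+B_\alpha(u-\kappa_\alpha(X))]\,dt+\e\,dW,\qquad\xi_0=0.
\]
It\^o's formula for $e^{-rt}\xi^\top P_\alpha\xi$, with \eqref{lyap} and Young's inequality, gives the second estimate.
\end{proof}

Now let $u\in\mathcal U_{ad}$ and $\pi_j(t)=\mathbb P(\alpha_t=j\mid\mathcal F_t^X)$. Write $\hat b=\sum_l\pi_lb_l$ and $\beta_j=b_j-\hat b$. The drift in \eqref{state} is square integrable on bounded intervals, so the filtering equations \cite{Won,FKK} hold: for an $\mathbb F^X$-Brownian motion $\hat W$,
\[
dX=\hat b\,dt+\e\,d\hat W,\qquad d\pi_j=(Q^\top\pi)_j\,dt+\e^{-1}\pi_j\beta_j\cdot d\hat W .
\]
Since $q_{lj}>0$ for $l\neq j$, variation of constants shows that $\pi_j(t)>0$ for $t>0$. With $\partial_j=\partial/\partial\pi_j$, the discounted generator of $(X,\pi)$ is
\begin{align*}
\cL\Phi={}&\hat b\cdot\nabla_x\Phi+\frac{\e^2}2\Delta_x\Phi-r\Phi+\sum_j(Q^\top\pi)_j\partial_j\Phi\\
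&+\sum_j\pi_j\beta_j\cdot\nabla_x\partial_j\Phi+\frac1{2\e^2}\sum_{j,l}\pi_j\pi_l\,\beta_j\cdot\beta_l\,\partial_j\partial_l\Phi .
\end{align*}
We shall use three functions of $(x,\pi,u)$:
\[
\ell=\sum_i\pi_i|u-\kappa_i(x)|_{R_i}^2,\qquad
\cE=(1-|\pi|^2)(\jb x^2+|u|^2),\qquad
\cV=\sum_j\pi_j^2|\beta_j|^2 .
\]
Conditioning gives $\cR_T=\av\ell_T$. The next lemma controls all later error terms uniformly over admissible controls. Its entropy argument is a form of Duncan's identity \cite{Dun}.

\begin{lemma}\label{lem:apriori}
For $u\in\mathcal U_{ad}$, $T<\infty$, and $0<\gamma\le\gamma_0$,
\begin{align}
&\av{1_{\cO_\gamma}(\bar X)}_T\le C\gamma,\qquad
\av{|\xi|^21_{\cO_\gamma}(\bar X)}_T\le C\gamma(\cR_T+\e^2),\label{occ}\\
&\av\cE_T\le C(\cR_T+\rho_\e),\label{Ebound}\\
&\av\cV_T\le C\e^2,\qquad
\av{\cV1_{\cO_\gamma}(X)}_T\le\e^2[C\gamma+C_\gamma(\cR_T+\rho_\e)].\label{Vbound}
\end{align}
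\end{lemma}

\begin{proof}
For each blind point $y$, fix a smooth $\zeta_y\ge0$ that equals $1$ within distance $\gamma_0$ of $y$ and $0$ beyond distance $2\gamma_0$. Put
\[
\Xi(x,l)=\gamma\sum_y\zeta_y(x)\arctan\frac{F_l(y)\cdot(x-y)}\gamma .
\]
Then $|\Xi|\le C\gamma$ and $F_l\cdot\nabla\Xi(\cdot,l)\ge c1_{\cO_\gamma}-C\gamma$. Apply It\^o's formula to $e^{-rt}\Xi(\bar X,\alpha)$ and to $e^{-rt}|\xi|^2\Xi(\bar X,\alpha)$. Every term except the one containing $\nabla\Xi$ carries a factor bounded by $C\gamma$. With \eqref{moments}, this gives \eqref{occ}.

The bounded function $\Phi=\sum_j(\pi_j+\e^2)\log(\pi_j+\e^2)$ satisfies
\[
\cL\Phi\ge\frac1{2\e^2}\sum_j\frac{\pi_j^2|\beta_j|^2}{\pi_j+\e^2}-C|\log\e|
\ge\frac1{2\e^2}\sum_j(\pi_j-\e^2)|\beta_j|^2-C|\log\e|.
\]
Hence $\av{\sum_j\pi_j|\beta_j|^2}_T\le C\rho_\e+C\e^2(1+\cR_T)$. On the other hand, $b_j-b_i=d_{ij}+D_{ij}(u-\kappa_i)$ and \eqref{coercive} give
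\[
\ell+\sum_j\pi_j|\beta_j|^2\ge c\sum_{i\ne j}\pi_i\pi_j\big(|u-\kappa_i|^2+|u-\kappa_j|^2+|b_j-b_i|^2\big)\ge c\,\cE .
\]
This proves \eqref{Ebound}.

For $\zeta\in C_b^2(\R^n)$ with $0\le\zeta\le1$,
\[
\cL[\zeta(1-|\pi|^2)]\le-\e^{-2}\zeta\cV+C\zeta+C(\|\nabla\zeta\|_\infty+\|\nabla^2\zeta\|_\infty)\cE .
\]
Here the mixed term was estimated using $\sum_j\pi_j^2\beta_j=\sum_{j\ne l}\pi_j^2\pi_l(b_j-b_l)$. Taking $\zeta=1$ gives the first part of \eqref{Vbound}. For the second, take $\zeta=1$ on $\cO_\gamma$ with support in $\cO_{2\gamma}$. Then $\zeta(x_0)=0$ and $\zeta(X)\le1_{\cO_{3\gamma}}(\bar X)+\gamma^{-2}|\xi|^2$. Now use \eqref{moments}, \eqref{occ}, and \eqref{Ebound}.
\end{proof}

\subsection{The local probing problem}

Fix $i\ne j$ and write $D=D_{ij}$, $R=R_i$, $q=q_{ij}$, $S=S_{ij}=DR^{-1}D^\top$, and $s=\|S\|>0$. For $d\in\R^n\setminus\{0\}$ define
\[
\chi(z;d)=\|S+z^{-1}dd^\top\|^{-1}\quad(z>0),\qquad\chi(0;d)=0 .
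\]
The function $\chi$ is nondecreasing in $z$ and $\chi/z$ is nonincreasing. Since $\chi^{-1/2}$ is the norm of the matrix $[\,d/\sqrt z,\ DR^{-1/2}\,]$, we have
\begin{equation}\label{chi}
\frac z{|d|^2+sz}\le\chi(z;d)\le\frac z{|d|^2}\wedge\frac1s,\qquad
\bigg|\sqrt{\frac{\chi(z;d)}{\chi(z;d_1)}}-1\bigg|\le\frac{|d-d_1|}{|d|\vee\sqrt{sz}} .
\end{equation}
In particular $\chi$ is Lipschitz in $z$. Applying the same matrix to $(\sqrt z,R^{1/2}\eta)$ gives, for $\delta\in(0,1)$,
\begin{equation}\label{var}
\begin{aligned}
\chi(z;d)|d+D\eta|^2&\le z+|\eta|_R^2&&\text{for all }\eta,\\
\chi(z;d)|d+D\eta|^2&\ge(1-\delta)(z+|\eta|_R^2)&&\text{for some $\eta$ with }|\eta|_R^2\le z/\delta .
\end{aligned}
\end{equation}
For the second line, let $(t,y)$ with $t\ge0$ be a unit vector at which the norm is attained, and take $(\sqrt z,R^{1/2}\eta)$ proportional to $(t+\sqrt\delta,y)$.

The following heuristic, which the proofs do not use, explains the next equation. Freeze the state and suppose that regime $i$ is almost certain. The probability $p$ of regime $j$ then approximately solves $dp=q\,dt+\e^{-1}p(d+D\eta)\cdot d\hat W$, and the loss rate is about $|\eta|_R^2+Lp$. The least average loss $\lambda$ should satisfy
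\[
\lambda=qH'+Lp+\inf_\eta\Big\{|\eta|_R^2+\frac{p^2H''}{2\e^2}|d+D\eta|^2\Big\}.
\]
In view of \eqref{var}, we put $w=qH'+Lp-\lambda$ and require $-p^2H''=2\e^2\chi(w;d)$. With $a=2q\e^2$, this becomes
\begin{equation}\label{ode}
w'(p)=L-\frac{a\,\chi(w(p);d)}{p^2},\quad p>0,\qquad w(0+)=0 .
\end{equation}

\begin{lemma}\label{lem:ode}
For $d\ne0$, $L\ge0$, and $a>0$, equation \eqref{ode} has a unique nonnegative solution. The number
\[
\lambda=\lim_{p\to\infty}(Lp-w(p))=\int_0^\infty\frac{a\,\chi(w(p);d)}{p^2}\,dp
\]
depends on $(a,L)$ only through $\mu=aL$, and $Lp-\lambda\le w(p)\le Lp$. Moreover,
\begin{equation}\label{lam1}
\frac\mu{2|d|^2+4\sqrt{s\mu}}\le\lambda\le2\sqrt{\mu/s}.
\end{equation}
If $\mu>0$ and $M=|d|^4/(s\mu)\ge1$, then
\begin{equation}\label{lam2}
\log M-\log(2+\log M)-3\le|d|^2\lambda/\mu\le\log M+2 .
\end{equation}
Finally, let $w_1$ correspond to $(d_1,L_1,a_1)$, and let $\tau\in[0,1]$, $z_0\ge0$. If $a_1\chi(z;d_1)\ge(1-\tau)a\chi(z;d)$ for $z\ge z_0$, then
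\begin{equation}\label{comp}
w_1(p)\le w(p)+z_0+|L_1-L|p+\tau(Lp-w(p)).
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

For $x\ne x_{ij}$, let $w_{ij}(x,p)$ and $\lambda_{ij}^\e(x)$ be these quantities for
\[
d=d_{ij}(x),\qquad L=L_{ij}(x),\qquad a=2q_{ij}\e^2 .
\]
They are continuous by \eqref{chi}, \eqref{lam1}, and \eqref{comp}. Their values at $x_{ij}$ are irrelevant because of \eqref{occ}.

\begin{lemma}\label{lem:slow}
We have $\lambda_{ij}^\e(x)\le C\e\jb x$. For each $\gamma>0$, uniformly in $|x-x_{ij}|\ge\gamma$,
\begin{equation}\label{far}
\frac{\lambda_{ij}^\e(x)}{\rho_\e}=\frac{4q_{ij}L_{ij}(x)}{|d_{ij}(x)|^2}+o(1)\jb x\qquad(\e\to0).
\end{equation}
For $\delta\in(0,1/4)$ there is $c_\delta>0$ such that, for small $\e$ and $|x_1-x|\le c_\delta(\sqrt\e+1\wedge|x-x_{ij}|)$,
\begin{equation}\label{slow}
|\lambda_{ij}^\e(x_1)-\lambda_{ij}^\e(x)|\le4\delta\big(\lambda_{ij}^\e(x)+\rho_\e\jb x1_{\{|x-x_{ij}|>\gamma_0\}}\big).
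\end{equation}
\end{lemma}

\begin{proof}
We drop the indices. The first bound follows from \eqref{lam1}. For \eqref{far} we may assume $L(x)>0$. Then $\log M=2|\log\e|+\log y$, where $y=|d|^4/(2sqL)\ge c_\gamma$. Since $L/|d|^2\le C_\gamma$, we have $(L/|d|^2)|\log y|\le C_\gamma\jb x$. So \eqref{lam2} gives \eqref{far}. As $L/|d|^2$ is uniformly continuous away from $x_{ij}$, this also gives \eqref{slow} for $|x-x_{ij}|>\gamma_0$.

For $|x-x_{ij}|\le2\gamma_0$, the number $\mu(x)=2q\e^2L(x)$ is comparable to $\e^2$. By \eqref{lam1},
\begin{equation}\label{scale}
|d(x)|\vee\sqrt{s\delta\lambda(x)}\ge c\sqrt\delta\,(\sqrt\e+|x-x_{ij}|).
\end{equation}
Let $|x-x_{ij}|\le\gamma_0$ and take $c_\delta$ small. Then \eqref{chi} gives $\mu(x_1)\chi(z;d(x_1))\ge(1-\delta)\mu(x)\chi(z;d(x))$ for $z\ge\delta\lambda(x)$. Apply \eqref{comp} with $L=L_1=1$, $a=\mu(x)$, $a_1=\mu(x_1)$, and let $p\to\infty$. This yields $\lambda(x_1)\ge(1-2\delta)\lambda(x)$. The same argument applies with $x$ and $x_1$ exchanged, and \eqref{slow} follows.
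\end{proof}

\subsection{The associated Bellman equation}

We now assemble the local solutions into one function, in the spirit of the perturbed test function method \cite{Eva}. Put
\[
\chi_{ij}(x,p)=\chi(w_{ij}(x,p);d_{ij}(x)),\qquad g_{ij}(x,p)=2\e^2\int_p^\infty\frac{\chi_{ij}(x,z)}{z^2}\,dz .
\]
By \eqref{ode},
\begin{equation}\label{identity}
q_{ij}g_{ij}(x,p)+L_{ij}(x)p-w_{ij}(x,p)=\lambda_{ij}^\e(x).
\end{equation}
A tilde denotes convolution in $x$ with a standard mollifier of radius $\e^{3/4}$. Let $H_{ij}(x,p)=\int_0^p\tilde g_{ij}(x,z)\,dz$. Given $\delta\in(0,1/4)$, choose a smooth $\omega:[0,1]\to[0,1]$ with $\omega=0$ on $[0,1-\delta^2]$ and $\omega=1$ on $[1-\delta^2/2,1]$. Define
\begin{gather*}
\Psi=\sum_{i\ne j}\omega(\pi_i)H_{ij}(x,\pi_j),\qquad G=\sum_{i\ne j}\pi_i\tilde\lambda_{ij}^\e(x),\\
K=1+\e^{-2}\sum_{i\ne j}H_{ij}(x,1),\qquad\cZ=\ell+\cE+G .
\end{gather*}

\begin{lemma}\label{lem:bellman}
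Let $\e$ be small enough, depending on $\delta$.

{\rm(i)} We have $0\le\Psi\le\e^2K$ and $K\le C|\log\e|$. If $\gamma\ge2\e^{3/4}$, then $K\le C_\gamma$ outside $\cO_\gamma$. The function $\Psi$ is $C^2$ where all $\pi_j>0$, the function $\cL\Psi$ extends continuously to the closed simplex, and $|\cL\Psi|\le C_\delta K(\jb x^2+|u|^2)$.

{\rm(ii)} For all $(x,\pi,u)$,
\[
\ell+\cL\Psi\ge G-C\delta\cZ-C_\delta K\cV .
\]

{\rm(iii)} For each $(x,\pi)$ there is $u$ with $|u|\le C\jb x$ and
\[
\ell+\cL\Psi\le G+C\delta\cZ+C_\delta K\cV .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\section{The price of the hidden regime}\label{s4}

The main theorem combines Lemma \ref{lem:bellman} with the uniform estimates of Lemma \ref{lem:apriori}.

\begin{theorem}\label{main}
Let Assumptions (H1)--(H3) hold, and define
\[
\Gamma_\e=\E\int_0^\infty e^{-rt}\sum_{j\ne\alpha_t}\lambda_{\alpha_tj}^\e(\bar X_t)\,dt=\sum_{i\ne j}\int\lambda_{ij}^\e\,d\nu_i .
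\]
Then
\[
\lim_{\e\to0}\frac{V_\e-v_\e}{\Gamma_\e}=1 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:slow}, $\Gamma_\e\le C\e$. Choose $i$ with $\mathbb P(\alpha_0=i)>0$ and, by (H3), $j$ with $L_{ij}(x_0)>0$. Every neighborhood of $x_0$ has positive $\nu_i$-measure, so \eqref{far} gives $\Gamma_\e\ge c\rho_\e$ for small $\e$. In particular $\e^2=o(\Gamma_\e)$. Let $\Gamma_{\e,T}$ be the integral defining $\Gamma_\e$ restricted to $[0,T]$. Fix $\delta\in(0,1/4)$.

\emph{Step 1: the error terms.} We claim that, for small $\e$, all $u\in\mathcal U_{ad}$, and all $T<\infty$,
\begin{equation}\label{errors}
|\av G_T-\Gamma_{\e,T}|+\delta\av\cZ_T+C_\delta\av{K\cV}_T\le C\delta(\Gamma_\e+\cR_T),
\end{equation}
where $C_\delta$ is the constant of Lemma \ref{lem:bellman}.

If $|\xi|\le\frac12c_\delta(\sqrt\e+1\wedge|\bar X-x_{ij}|)$, then \eqref{slow} applies to $x=\bar X$ and every $x_1$ within distance $\e^{3/4}$ of $X$. Otherwise we use $\lambda_{ij}^\e(x)\le C\e\jb x$, distinguishing whether or not $|\bar X-x_{ij}|\le\gamma$. For $\gamma\le\gamma_0$ this gives
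\begin{align*}
|\tilde\lambda_{ij}^\e(X)-\lambda_{ij}^\e(\bar X)|\le{}&4\delta\big(\lambda_{ij}^\e(\bar X)+\rho_\e\jb{\bar X}\big)+C'_\delta|\xi|^21_{\cO_\gamma}(\bar X)\\
&+C_{\delta,\gamma}\,\e|\xi|(\jb X+\jb{\bar X}).
\end{align*}
The last term is at most $\delta|\xi|^2+C_{\delta,\gamma}\e^2(\jb X^2+\jb{\bar X}^2)$. Since $\av G_T=\av{\sum_{j\ne\alpha}\tilde\lambda^\e_{\alpha j}(X)}_T$, estimates \eqref{moments} and \eqref{occ} yield
\[
|\av G_T-\Gamma_{\e,T}|\le C\delta\Gamma_\e+C(\delta+C'_\delta\gamma)(\cR_T+\e^2)+C_{\delta,\gamma}\e^2(1+\cR_T).
\]
By Lemma \ref{lem:bellman}(i) and \eqref{Vbound},
\[
\av{K\cV}_T\le C_\gamma\e^2+C\gamma\rho_\e+C_\gamma\rho_\e(\cR_T+\rho_\e).
\]
Choose $\gamma$ small in terms of $\delta$, and then $\e$ small. This bounds the first and third terms in \eqref{errors}. Together with \eqref{Ebound}, it also gives $\av\cZ_T\le C(\Gamma_\e+\cR_T)$, which proves the claim.

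\emph{Step 2: the lower bound.} The filter lies in the open simplex at positive times, $\Psi$ is bounded, and $\cL\Psi$ is integrable on bounded intervals. It\^o's formula on $[t_0,T]$, with localization and $t_0\downarrow0$, gives
\begin{equation}\label{ito}
\av{\ell+\cL\Psi}_T=\cR_T+e^{-rT}\E\Psi(X_T,\pi(T))-\Psi(x_0,\pi_0).
\end{equation}
Let $u\in\mathcal U_{ad}$ have finite cost. Combine \eqref{ito}, Lemma \ref{lem:bellman}(ii), and \eqref{errors}, and let $T\to\infty$. Since $\Psi\ge0$, we get $\cR_\infty\ge\Gamma_\e-C\delta(\Gamma_\e+\cR_\infty)$. By Lemma \ref{lem:regret},
\[
(1+C\delta)(V_\e-v_\e)\ge(1-C\delta)\Gamma_\e .
\]

\emph{Step 3: the upper bound.} Fix a small $\e$. The function
\[
\mathcal G=\ell+\cL\Psi-G-C\delta\cZ-C_\delta K\cV
\]
is continuous, with quadratic growth in $(x,u)$. By Lemma \ref{lem:bellman}(iii) and measurable selection, there is a Borel map $\mathbf u$ with $|\mathbf u(x,\pi)|\le C\jb x$ and $\mathcal G(x,\pi,\mathbf u(x,\pi))\le0$. Given a locally finite grid $0=t_0<t_1<\cdots$ containing the positive integers, define recursively, as in \cite{CLSS},
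\begin{equation}\label{policy}
u_t=\mathbf u(X_{t_l},\pi(t_l)),\qquad t_l\le t<t_{l+1}.
\end{equation}
This control is admissible. On each interval $[0,N]$, all moments of $X$ and $u$ are bounded uniformly over grids, and
\[
\E|X_t-X_{t_l}|^2+\E|\pi(t)-\pi(t_l)|^2\le C_{N,\e}(t-t_l).
\]
By continuity and uniform integrability, we can choose the mesh on each $[N-1,N]$ so small that, for all $t$,
\[
\E\,\mathcal G(X_t,\pi(t),u_t)\le\E\big[\mathcal G(X_t,\pi(t),u_t)-\mathcal G(X_{t_l},\pi(t_l),u_t)\big]\le r\e^2 .
\]
Then $\av{\mathcal G}_T\le\e^2$. Also $\Psi(x_0,\pi_0)\le C\e^2$, because $x_0\notin\cO_{\gamma_0}$. Now \eqref{ito} and \eqref{errors} give
\[
\cR_T\le\Gamma_\e+C\delta(\Gamma_\e+\cR_T)+C\e^2 .
\]
For small $\delta$, absorb the finite term $C\delta\cR_T$ and let $T\to\infty$. We obtain $(1-C\delta)(V_\e-v_\e)\le(1+C\delta)\Gamma_\e$ for small $\e$. Since $C$ does not depend on $\delta$, the theorem follows.
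\end{proof}

To make $\Gamma_\e$ explicit, for $y\ne0$ let $\lambda_*(y)=\lim_{z\to\infty}(z-w(z))$, where
\[
w'=1-\frac w{z^2(y^2+w)},\quad w(0+)=0,\qquad\text{and put}\quad\Lambda=\int_\R\lambda_*(y)\,dy .
\]
By Lemma \ref{lem:ode}, $(2y^2+4)^{-1}\le\lambda_*(y)\le2$, and $\lambda_*(y)\le(2+4\log|y|)/y^2$ for $|y|\ge1$. So $\Lambda$ is a universal constant in $(1,16]$.

\begin{corollary}\label{laws}
Let Assumptions (H1)--(H3) hold.

{\rm(i)} In every dimension,
\[
\lim_{\e\to0}\frac{V_\e-v_\e}{\e^2|\log\e|}=4\sum_{i\ne j}q_{ij}\int\frac{L_{ij}}{|d_{ij}|^2}\,d\nu_i\in(0,\infty].
\]
The limit is finite if no blind point lies in the support of $\nu$.

{\rm(ii)} If $n=1$, each $\nu_i$ has a smooth density $f_i$ near the blind points, and
\begin{equation}\label{threehalves}
\lim_{\e\to0}\frac{V_\e-v_\e}{\e^{3/2}}=\Lambda\sum_{i\ne j}f_i(x_{ij})\frac{(2q_{ij}L_{ij}(x_{ij}))^{3/4}}{S_{ij}^{1/4}\,|d_{ij}'|}.
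\end{equation}
This limit is positive if and only if some blind point lies in the support of $\nu$.

{\rm(iii)} If $n=2$ and each $\nu_i$ has a continuous density $f_i$ near the points $x_{ij}$, $j\ne i$, then
\[
\lim_{\e\to0}\frac{V_\e-v_\e}{\e^2|\log\e|^2}=2\pi\sum_{i\ne j}f_i(x_{ij})\frac{q_{ij}L_{ij}(x_{ij})}{|\det\nabla d_{ij}|}.
\]
\end{corollary}

\begin{proof}
(i) By \eqref{lam1}, \eqref{lam2}, and \eqref{far}, we have $\lambda_{ij}^\e/\rho_\e\le C(L_{ij}/|d_{ij}|^2+\jb x)$ for small $\e$. Use \eqref{far} with dominated convergence if the sum is finite, and with Fatou's lemma otherwise. The integrands are bounded away from the blind points.

(ii) Dynkin's formula gives, in the sense of distributions,
\begin{equation}\label{forward}
(F_i\nu_i)'=-r\nu_i+\sum_lq_{li}\nu_l+\mathbb P(\alpha_0=i)\,\delta_{x_0}.
\end{equation}
Near a blind point no $F_l$ vanishes, so this is a regular homogeneous linear system and its solutions are smooth. Suppose $f_i(x_{ij})=0$. Then $F_if_i$ has a local extremum at $x_{ij}$, and \eqref{forward} forces $f_l(x_{ij})=0$ for all $l$. By uniqueness, all $f_l$ vanish near $x_{ij}$. Hence $f_i(x_{ij})>0$ exactly when $x_{ij}\in\operatorname{supp}\nu$.

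For $n=1$ we have $\chi(z;d)=z/(d^2+sz)$, and rescaling \eqref{ode} gives
\[
\lambda=\sqrt{\mu/s}\ \lambda_*\big(d/(s\mu)^{1/4}\big).
\]
On $|x-x_{ij}|\le\gamma_0$, substitute $x=x_{ij}+\sqrt\e\,y$ and apply dominated convergence with majorant $C\log(2+|y|)/(1+y^2)$. The rest of the line contributes $O(\rho_\e)$ by \eqref{far}.

(iii) Fix a small $\gamma$ and a large constant $C$. The regions $|d_{ij}|\le C\sqrt\e$ and $|d_{ij}|\ge\gamma$ contribute at most $C_\gamma\rho_\e$. Between them, \eqref{lam2} gives
\[
\lambda_{ij}^\e=2q_{ij}L_{ij}\e^2|d_{ij}|^{-2}\big[\log(|d_{ij}|^4/\e^2)+O(\log|\log\e|)\big].
\]
Change variables to $d_{ij}(x)$ and use $2\pi\int_{C\sqrt\e}^\gamma t^{-1}\log(t^4/\e^2)\,dt\sim\pi|\log\e|^2$. Then let $\gamma\to0$.
\end{proof}

The \emph{certainty equivalent} control averages the feedbacks $\kappa_i$ with the filter, as in \cite{BDY}. It can be far from optimal however small the noise is.

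\begin{theorem}\label{ce}
Let Assumptions (H1)--(H3) hold with $n=1$ and $m=2$, and suppose that a blind point lies in the support of $\nu$. If $u^\e\in\mathcal U_{ad}$ satisfies $u_t^\e=\sum_i\pi_i(t)\kappa_i(X_t)$, then
\[
\liminf_{\e\to0}\,(J_\e(u^\e)-v_\e)>0 .
\]
\end{theorem}

\begin{proof}
At the blind point, one of $d_{12},d_{21}$ changes sign and the other does not vanish. The density of $\nu$ is positive nearby. Hence there is a smooth $\zeta\ge0$ with $\int\zeta\,d\nu>0$, supported in a compact interval on which $d_{12}d_{21}>0$. On that interval put $p_*=d_{12}/(d_{12}+d_{21})\in(0,1)$. Writing $p=\pi_2$, under the given control we have
\[
b_2-b_1=(1-p)d_{12}-p\,d_{21}=(d_{12}+d_{21})(p_*-p).
\]
Let $\phi$ be smooth and convex, with $\phi(y)=y^+$ for $|y|\ge\e^2$ and $\phi''\le C\e^{-2}$. Set
\[
\Phi(x,p)=\zeta(x)\big[p(1-p_*(x))-\phi(p-p_*(x))\big].
\]
For small $\e$, this function is concave in $p$ and vanishes at $p=0,1$, so $\Phi\ge0$.

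The diffusion coefficient of $p-p_*(X)$ is $\e^{-1}p(1-p)(b_2-b_1)-\e p_*'$, which is $O(\e)$ wherever $\phi''\ne0$. Therefore $\cL\Phi$ is bounded uniformly in $\e$. In a fixed neighborhood of $p=0$ we have $\Phi=\zeta(1-p_*)p$ and $\cL\Phi=q_{12}\zeta(1-p_*)+O(p)$. In a fixed neighborhood of $p=1$ we have $\Phi=\zeta p_*(1-p)$ and $\cL\Phi=q_{21}\zeta p_*+O(1-p)$. Thus $\cL\Phi\ge c\zeta-C\cE$ everywhere.

Since $\av{\cL\Phi}_\infty=-\Phi(x_0,p_0)\le0$, estimates \eqref{Ebound} and \eqref{moments} give
\[
\int\zeta\,d\nu\le\av{\zeta(X)}_\infty+C\av{|\xi|}_\infty\le C(\cR_\infty+\rho_\e)+C(\cR_\infty+\e^2)^{1/2}.
\]
So $\cR_\infty$ stays away from zero.
\end{proof}

\begin{remark}
The control \eqref{policy} can be chosen as follows; see Appendix \ref{appB}. While one regime $i$ is almost certain, use $\kappa_i$, adding the probe from \eqref{var} near the points $x_{ij}$. When no regime is almost certain, apply a strongly informative input.

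A finite limit in Corollary \ref{laws}(i) is the controlled counterpart of the filtering law in \cite{Won,KZ}. In \eqref{threehalves}, by contrast, the efficiency $S_{ij}$ of probing enters the leading constant. The exponent comes from a loss rate of order $\e$ over a layer of width $\sqrt\e$. The mechanism behind Theorem \ref{ce} is a belief at which learning stops, known in economics from \cite{McL,KR,HKZ}.
\end{remark}

\section{A production planning problem}\label{s5}

\subsection{Model and solution}

We modify the inventory model of \cite{DLLZ}. The regime is hidden, the volatility is common to all regimes, and production has a regime dependent yield. With $n=k=1$, the inventory satisfies
\[
dX_t=(B_{\alpha_t}u_t-\theta_{\alpha_t})\,dt+\e\,dW_t,
\]
where $u$ is the production rate, $\theta_i$ are the demand rates, and the yields $B_i>0$ are distinct. The cost is $J_\e$, with $N_i,R_i>0$ and $q_{ij}>0$ for $i\ne j$. The AREs read
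\[
\frac{B_i^2}{R_i}P_i^2+rP_i-\sum_jq_{ij}P_j=N_i .
\]
They have a unique nonnegative solution \cite[Lemma 5.1]{DLLZ}, which is positive because $N_i>0$. Moreover,
\[
d_{ij}(x)=(B_j-B_i)(\kappa_i(x)-u_{ij}),\qquad u_{ij}=\frac{\theta_j-\theta_i}{B_j-B_i},\qquad\kappa_i'=-\frac{B_iP_i}{R_i}<0 .
\]
So (H1) and (H2) hold, and $x_{ij}$ is the inventory at which $\kappa_i$ prescribes the uninformative rate $u_{ij}$. Each $F_i$ is strictly decreasing, and its zero is the \emph{turnpike level} of regime $i$. Let $I$ be the smallest closed interval containing $x_0$ and all turnpike levels.

\begin{theorem}
Suppose that (H3) holds for this model. If $I$ contains no blind point, then $V_\e-v_\e$ is asymptotic to a positive multiple of $\e^2|\log\e|$, with the constant of Corollary \ref{laws}(i). Otherwise
\[
V_\e-v_\e\sim\e^{3/2}\,\Lambda\sum_{i\ne j}f_i(x_{ij})\frac{R_i^{5/4}(2q_{ij}L_{ij}(x_{ij}))^{3/4}}{B_iP_i\,|B_j-B_i|^{3/2}},
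\]
and the sum is positive.
\end{theorem}

\begin{proof}
In each regime $\bar X$ moves monotonically toward the turnpike level, so it stays in $I$. Long sojourns in the regimes with extreme turnpike levels have positive probability, so $\operatorname{supp}\nu=I$. Apply Corollary \ref{laws} with $S_{ij}=(B_j-B_i)^2/R_i$ and $|d_{ij}'|=|B_j-B_i|B_iP_i/R_i$.
\end{proof}

\subsection{An explicit example}

Let $m=2$, $r=q_{12}=q_{21}=1$, $x_0=7/2$, $\alpha_0=1$, and
\[
B=(1,2),\quad\theta=(2,5),\quad c=(5,1),\quad h=(2,\tfrac52),\quad N=(2,2),\quad R=(1,4).
\]
Then $P=(1,1)$ and $\psi=(-4,-2)$, so
\[
\kappa_1=6-x,\qquad\kappa_2=\tfrac12(7-x),\qquad F_1=4-x,\qquad F_2=2-x .
\]
Thus $I=[2,4]$, the blind points are $x_{12}=3$ and $x_{21}=1$, and (H3) holds. The measures $\nu_1,\nu_2$ have densities
\[
(f_1,f_2)=\begin{cases}\frac1{12}\big((x-2)^2,\ 4-(4-x)^2\big),&2<x<\frac72,\\[2pt]
\frac54\big(4-(x-2)^2,\ (4-x)^2\big),&\frac72<x<4 .\end{cases}
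\]
Indeed, these functions satisfy \eqref{forward}. That equation has only one solution among finite measures on $I$, by duality, because the resolvent of the contracting dynamics preserves $C^1(I)$. Since $f_1(3)=1/12$ and $L_{12}(3)=4$,
\[
V_\e-v_\e\sim\frac{2^{1/4}}3\,\Lambda\,\e^{3/2}.
\]
By Theorem \ref{ce}, a planner who uses the certainty equivalent production rate suffers a loss of order one instead.

\section{Concluding remarks}\label{s6}

For LQ problems satisfying (H1)--(H3), we have found the leading term of the price of a hidden regime as the noise vanishes, together with controls that attain it. The result is asymptotic. It does not give the optimal control for fixed $\e$, and we have no closed form for $\Lambda$.

Three questions remain. Firstly, (H2)--(H3) exclude equal input matrices and the regulator without affine terms, in which every $d_{ij}$ vanishes at the origin. These cases need a different local analysis. Secondly, if two points $x_{ij}$ and $x_{il}$ coincide, one probe must serve two alternatives, and the local problem is no longer scalar. Thirdly, for nonlinear systems the optimal feedback with observed chain depends on $\e$ and need not be smooth. It would be interesting to know when Theorem \ref{main} persists there.

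\appendix

\section{Proof of Lemma \ref{lem:ode}}\label{appA}

For $p_0>0$, solve the differential equation on $[p_0,\infty)$ with $w(p_0)=0$. These solutions satisfy $0\le w\le Lp$ and increase as $p_0\downarrow0$. Their limit solves \eqref{ode}. The right side of \eqref{ode} is nonincreasing in $w$, so a solution minus a supersolution cannot increase while it is positive. This gives uniqueness and a comparison principle.

Let $\hat w$ be the right side of \eqref{comp}. Then $\hat w\ge w\vee z_0$ and
\[
\hat w'=L+|L_1-L|-(1-\tau)\frac{a\chi(w;d)}{p^2}\ge L_1-\frac{a_1\chi(\hat w;d_1)}{p^2}.
\]
The comparison principle proves \eqref{comp}.

Next, $Lp-w(p)=\int_0^pa\chi(w(z);d)z^{-2}dz$ increases to a limit $\lambda$, which is finite because $\chi\le1/s$. If $L=0$, then $w=0$ and $\lambda=0$. Otherwise the substitution $z=Lp$ reduces the problem to $L=1$, $a=\mu$, and we have $\lambda>0$. From $z-\lambda\le w(z)\le z$ and $w\ge0$ we get, for every $z_0>0$,
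\begin{equation}\label{sandwich}
\int_\lambda^\infty\frac{\mu\chi(z;d)}{(z+\lambda)^2}\,dz\le\lambda\le z_0+\int_{z_0}^\infty\frac{\mu\chi(z;d)}{z^2}\,dz .
\end{equation}
By \eqref{chi}, the choices $z_0=\sqrt{\mu/s}$ and $z_0=\mu/|d|^2$ give the upper bounds in \eqref{lam1} and \eqref{lam2}, respectively. The left side of \eqref{sandwich} is at least $\mu\chi(\lambda;d)/(2\lambda)\ge\mu/(2|d|^2+2s\lambda)$, which gives the lower bound in \eqref{lam1}.

Finally, put $z_1=|d|^2/s$. For $\lambda\le z\le z_1$,
\[
\frac{\chi(z;d)}{(z+\lambda)^2}\ge\frac1{|d|^2z}\Big(1-\frac z{z_1}-\frac{2\lambda}z\Big).
\]
Hence $|d|^2\lambda/\mu\ge\log(z_1/\lambda)-3$, which is also trivially true if $\lambda>z_1$. The upper bound in \eqref{lam2} gives $z_1/\lambda\ge M/(2+\log M)$, and the lower bound follows.\qed

\section{Proof of Lemma \ref{lem:bellman}}\label{appB}

Constants implicit in $O(\cdot)$ do not depend on $\delta$.

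\emph{Step 1: size estimates.} Fix $(i,j)$ and drop the indices. Since $0\le qg\le\lambda^\e\le C\e\jb x$ and $\chi\le1/s$,
\begin{equation}\label{sizes}
|\nabla_x^l\tilde g|+p^{-1}|\nabla_x^lH|\le C\e^{1-3l/4}\jb x\quad(l=0,1,2),\qquad p\tilde g\le C\e^2,\qquad0\le\tilde\chi\le C .
\end{equation}
Also $p^2H_{pp}=-2\e^2\tilde\chi$. On bounded sets, $\tilde g\le C\min(\e,\e^2/p)$, so $H(x,1)\le C\rho_\e$. For $|x-x_{ij}|\ge\gamma/2$ we have $\chi_{ij}(x,p)\le Lp/|d|^2\le C_\gamma p$, and therefore
\[
\int_0^1g(x,p)\,dp=2\e^2\int_0^\infty\chi_{ij}(x,p)\frac{p\wedge1}{p^2}\,dp\le C_\gamma\e^2 .
\]
This proves the bounds on $\Psi$ and $K$. By dominated convergence, $\tilde\chi$, $\tilde g$, and the $x$-derivatives of $\tilde g$ are continuous up to $p=0$. The rest of (i) follows from \eqref{sizes} and the formula for $\cL$.

\emph{Step 2: one pair of regimes.} Let $0\le p\le\delta^2$ and put
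\[
\Theta(\eta)=\tilde w(x,p)-\tilde\chi(x,p)|d(x)+D\eta|^2,\qquad Y=\tilde\lambda^\e(x)+p\jb x^2+|\eta|^2 .
\]
Suppose first that $|x-x_{ij}|>\gamma_0$. At each $x_1$ within distance $\e^{3/4}$ of $x$, estimate \eqref{chi} gives
\[
\chi_{ij}\le Cp,\qquad0\le w-\chi_{ij}|d|^2\le sw^2/|d|^2\le Cp^2\jb x^2 .
\]
Averaging over $x_1$, we obtain for all $\eta$
\begin{equation}\label{farpair}
|\Theta(\eta)|\le Cp\big[(p+\e^{3/4})\jb x^2+\jb x|\eta|+|\eta|^2\big]\le C\delta Y .
\end{equation}

Now let $0<|x-x_{ij}|\le\gamma_0$ and $|x_1-x|\le\e^{3/4}$. By \eqref{chi} and \eqref{scale},
\[
\chi(z;d(x_1))=\big(1+O(\delta^{-1/2}\e^{1/4})\big)\chi(z;d(x))\qquad\text{for }z\ge\delta\lambda^\e(x).
\]
Apply \eqref{comp} in both directions with $z_0=\delta\lambda^\e(x)$. For small $\e$ this gives
\[
|w(x_1,p)-w(x,p)|\le\vartheta,\qquad\text{where }\vartheta=\delta(\lambda^\e(x)+p).
\]
Put $z_+=w(x,p)+\vartheta$. Put $z_-=w(x,p)-\vartheta$ if $w(x,p)\ge2\vartheta$, and $z_-=0$ otherwise. Then $|\tilde w-z_\pm|\le3\vartheta$ and
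\[
(1-\delta)\chi(z_-;d(x))\le\tilde\chi(x,p)\le(1+\delta)\chi(z_+;d(x)).
\]
By \eqref{slow} we have $\lambda^\e(x)\le2\tilde\lambda^\e(x)$, so $\vartheta\le2\delta Y$ and $z_\pm\le CY$. Also $z_-/\delta\le Cp/\delta\le C$. Hence \eqref{var} yields
\begin{equation}\label{nearpair}
\begin{aligned}
|\eta|_R^2+\Theta(\eta)&\ge-C\delta Y&&\text{for all }\eta,\\
|\eta|_R^2+\Theta(\eta)&\le C\delta Y&&\text{for some $\eta$ with }|\eta|\le C .
\end{aligned}
\end{equation}
Both statements extend to $x=x_{ij}$ by continuity and compactness. Since $\tilde w\le Cp\jb x^2$, estimates \eqref{farpair} and \eqref{nearpair} also show that
\begin{equation}\label{crude}
\tilde\chi\,|d+D\eta|^2\le CY\qquad\text{for all }x,\eta .
\end{equation}

\emph{Step 3: near a vertex of the simplex.} Suppose that $\sigma=1-\pi_i\le\delta^2$. Put $\eta=u-\kappa_i(x)$ and $U=\sum_{j\ne i}H_{ij}(x,\pi_j)$, so that $\Psi=\omega(\pi_i)U$. We have
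\[
\sigma(\jb x^2+|u|^2)\le\cE,\qquad|\eta|^2\le C\ell,\qquad\sum_{j\ne i}\tilde\lambda_{ij}^\e=G+O(\e\cE).
\]
Thus $Y\le C\cZ$ for each pair $(i,j)$ with $p=\pi_j$. Expanding the squares in $\ell$ gives
\[
\ell=|\eta|_{R_i}^2+\sum_{j\ne i}\pi_jL_{ij}+O(\sigma|\eta|^2+\sigma\jb x|\eta|)
=|\eta|_{R_i}^2+\sum_{j\ne i}\pi_j\tilde L_{ij}+O(\delta\cZ).
\]
By \eqref{sizes}, the term $rU$ and all terms of $\cL U$ containing an $x$-derivative are $O(\e^{1/4}\cE)$. Since $(Q^\top\pi)_j=q_{ij}+O(\sigma)$, it follows that
\[
\cL U=\sum_{j\ne i}\big[q_{ij}\tilde g_{ij}-\tilde\chi_{ij}|\beta_j|^2\big]+O(\e^{1/4}\cE).
\]
Here $\beta_j=d_{ij}+D_{ij}\eta+\beta_i$ and $|\beta_i|^2\le C\sigma^2(\jb x^2+|u|^2)\le C\delta^2\cE$. By Young's inequality and \eqref{crude}, replacing $\beta_j$ with $d_{ij}+D_{ij}\eta$ costs $O(\delta\cZ)$. The mollified version of \eqref{identity} now gives
\[
\ell+\cL U=G+|\eta|_{R_i}^2+\sum_{j\ne i}\Theta_{ij}(\eta)+O(\delta\cZ).
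\]
At most one $j$ satisfies $|x-x_{ij}|\le\gamma_0$. Use \eqref{nearpair} for that index and \eqref{farpair} for the others. We conclude that
\begin{equation}\label{corner}
\begin{aligned}
\ell+\cL U&\ge G-C\delta\cZ&&\text{for all }u,\\
\ell+\cL U&\le G+C\delta\cZ&&\text{for some $u$ with }|u|\le C\jb x .
\end{aligned}
\end{equation}
In the second line we take $\eta=0$ if there is no such $j$. This proves (ii) and (iii) when $\max_i\pi_i\ge1-\delta^2/2$, since $\cL\Psi=\cL U$ there.

\emph{Step 4: the rest of the simplex.} Suppose that $\max_i\pi_i<1-\delta^2/2$. Then $\cE\ge\frac12\delta^2(\jb x^2+|u|^2)$, so $G\le C\e\jb x\le\delta\cE$ for small $\e$. If $\max_i\pi_i\le1-\delta^2$, then $\cL\Psi=0$ and (ii) is clear. Otherwise, in the notation of Step 3,
\begin{align*}
\cL\Psi-\omega\cL U={}&U\Big[\omega'(Q^\top\pi)_i+\frac{\omega''\pi_i^2|\beta_i|^2}{2\e^2}\Big]\\
&+\omega'\pi_i\beta_i\cdot\Big[\nabla_xU+\e^{-2}\sum_{j\ne i}\pi_j\tilde g_{ij}\beta_j\Big],
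\end{align*}
where $\omega$ and its derivatives are evaluated at $\pi_i$. By \eqref{sizes} and $U\le\e^2K$, the absolute value of the right side is at most
\[
C_\delta\e^{1/4}\cE+C_\delta K\cV+C_\delta\sqrt{\cV\cE}\le\delta\cE+C_\delta K\cV
\]
for small $\e$, after enlarging $C_\delta$. Since $\ell\ge\omega\ell$ and $0\le G\le\delta\cE$, the first line of \eqref{corner} gives (ii).

For (iii), there are two regimes $i\ne j$ with $\pi_i,\pi_j\ge\delta^2/(2m)$. As $B_i\ne B_j$, we can choose $u$ with $|u|\le C\jb x$ and $|b_j-b_i|\ge\jb x$. Then $\cV\ge c_\delta\jb x^2$, and (i) gives $\ell+\cL\Psi\le C_\delta K\jb x^2\le C_\delta K\cV$ with a larger $C_\delta$.\qed

\end{document}
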